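# A Short Proof of the Optimality of the Alternate Long Chain with Contribution Margin Differentials

Claude

*Autonomous unpublished manuscript*

*Problem definition:* Consider $n$ plants of equal capacity and $n$ products, half with a high profit margin and half with a low one. Wang, Wang and Zhang (2020) proved that, among all long chains, the one that alternates the two margins has the best worst-case performance. Their uncertainty sets are symmetric within each margin category, and their measures increase with profit and otherwise depend only on the total demand in each category. We give a simpler proof of this theorem. *Academic/practical relevance:* The original proof characterizes the basic solutions of a dual program, builds an index from them, and evaluates and bounds that index case by case. Ours needs neither the dual program nor the index. *Methodology:* We take one bottleneck of the alternate chain and copy it into the competing chain. *Results and Managerial Implications:* For every demand vector, some permutation of the demands within categories leaves the competing chain with no more total sales, and no more high margin sales, than the alternate chain achieves. The theorem follows at once. Separately, we give a short derivation of the same authors' index formula for general designs, under demand perturbations that are symmetric within categories.

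*Key words:* Process flexibility; Long chain; Profit maximization; Robust optimization.

---

## 1. Introduction

A manufacturer usually decides which plants can make which products long before it observes demand. Jordan and Graves (1995) showed that much of the value of full flexibility can be obtained from the *long chain*, which links plants and products in a single cycle. When the products are interchangeable, their order around the cycle is immaterial. When their margins differ, the order becomes a design decision.

Wang, Wang and Zhang (2020), henceforth WWZ, studied this decision from the worst-case point of view. Their main structural result (WWZ, Theorem 3) concerns identical plants and two equally large margin categories. It says that, when uncertainty is symmetric within each category, high and low margin products should alternate. Our objective is to prove this result directly. We describe the argument in Section 1.1 and its sources in Section 1.2.

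### 1.1. Main Results and Contributions

In Section 3, we establish the optimality of the alternate long chain under the assumptions of WWZ, and in fact under slightly weaker ones. The proof is self-contained and rests on the identity

$$
\text{profit}=P_L\cdot(\text{total sales})+(P_H-P_L)\cdot(\text{high margin sales}),\tag{1}
$$

where $P_H>P_L>0$ are the two margins. In the alternate chain, every high margin product has first claim on both of its plants, so no long chain can do better on the second term. The first term does not involve the margins, and it is determined by one bottleneck set of products. It therefore suffices to find an equally tight set in the competing chain and to move the same demands onto it.

For comparison, WWZ proceed in four stages:

1. They classify the basic solutions of the dual linear program (their Lemma 1).
2. They define the Dual Margin Group Index (DMGI) by an integer program, and derive a representation and an ordering of worst-case measures (their Proposition 3 and Theorems 1 and 2).
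3. They compute the three-parameter DMGI of the alternate chain in five cases (their Lemma 2).
4. They bound the DMGI of any other long chain in five matching cases (their Lemma 3 and Proposition 1).

Our Lemma 1, a short exchange argument, replaces the first two stages. Our Lemma 2, a single counting construction, replaces the last two.

The DMGI representation (WWZ, Theorem 1) is of interest in its own right, since it covers arbitrary designs and any number of margins when demand perturbations are symmetric within categories. We derive it briefly in Section 4. Sections 3 and 4 are logically independent.

### 1.2. Literature Review

The closest work is WWZ, to whom both results proved here are due, and we know of no other proof of their Theorem 3. We retain one combinatorial idea from their analysis: a competing chain contains a block of consecutive products that is split as evenly as possible between the categories (their Lemma 3 and Proposition 1). We prove this fact where it is used. The sliding argument we give for it is folklore; see, e.g., Bogomolny (n.d.).

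WWZ build on Simchi-Levi and Wei (2015), who treat equal margins. The method of combining a minimum cut with a permutation of the demands comes from that paper. Chou et al. (2011) had earlier related worst-case sales to the sizes of neighborhoods in the design graph.

Our remaining tools are classical. We construct the bottleneck by the augmenting path argument of Ford and Fulkerson (1956). That a single allocation maximizes both terms of (1) is an instance of the greedy property of polymatroids (Edmonds 1970), although we do not need that theory. Our contribution is to observe that the second term of (1) can be settled outright, so that the theorem reduces to transferring one cut that carries no margin information.

## 2. Model

There are $m$ plants with capacities $C_j\ge 0$ and a set $B=\{1,\dots,n\}$ of products. The products are divided into categories $S_1,\dots,S_T$, and each $i\in S_t$ has margin $p_i=P_t$, where $0=P_0<P_1<\dots<P_T$. A *design* $\mathcal A$ is a set of pairs $(j,i)$, each indicating that plant $j$ can make product $i$. Given demand $d\in\mathbb R^n_+$, the maximum profit is

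$$
g(\mathcal A,d)=\max\Big\{\sum_{(j,i)\in\mathcal A}p_ix_{ij}\;:\;\sum_jx_{ij}\le d_i\ \ \forall i,\quad \sum_ix_{ij}\le C_j\ \ \forall j,\quad x\ge0\Big\},\tag{2}
$$

where $x_{ij}=0$ for $(j,i)\notin\mathcal A$. We call a feasible $x$ an *allocation*, and $\sum_jx_{ij}$ the *sales* of product $i$.

### 2.1. Notation

For $X\subseteq B$, let $N(X,\mathcal A)$ be the set of plants that can make some product in $X$, and let $d(X)=\sum_{i\in X}d_i$. We write $D(d)=(d(S_1),\dots,d(S_T))$ for the vector of category totals. A vector $d'$ is a *relabeling* of $d$ if $d'_i=d_{\sigma(i)}$ for a permutation $\sigma$ that maps each category to itself. In that case $D(d')=D(d)$.

### 2.2. Robust (Worst-Case) Measures

Throughout, performance is measured by

$$
f(\mathcal A,d)=\phi\big(g(\mathcal A,d),D(d)\big),\qquad R^f(\mathcal A,U)=\inf_{d\in U}f(\mathcal A,d),\tag{3}
$$

where $U\subseteq\mathbb R^n_+$ is a nonempty uncertainty set and $\phi:\mathbb R\times\mathbb R^T\to\mathbb R$ is nondecreasing in its first argument. This covers the class $\Gamma$ of WWZ, who require strict monotonicity. Examples are the profit itself and the profit minus that of full flexibility.

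### 2.3. Demand Uncertainty Sets

We call a set *part-wise symmetric* if it is closed under relabeling. The *part-wise independently symmetric* sets of WWZ are the part-wise symmetric sets that are also Cartesian products across categories. We do not need the product structure.

## 3. Worst-Case Performance of the Alternate Long Chain Design

In this section, $m=n$ is even and every plant has capacity $C>0$. There are two categories $S_H$ and $S_L$, each of size $n/2$, with margins $P_H>P_L>0$. A *long chain* places the products around a circle and puts one plant in each of the $n$ gaps; each plant can make the two products beside it. In the *alternate long chain* $\mathcal{AL}$, the categories alternate around the circle.

**THEOREM 1.** *In this setting, let $\mathcal L$ be any long chain. Every $d\in\mathbb R^n_+$ has a relabeling $d'$ such that $g(\mathcal L,d')\le g(\mathcal{AL},d)$. Consequently,*

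$$
R^f(\mathcal{AL},U)\ge R^f(\mathcal L,U)
$$

*for every part-wise symmetric set $U$ and every measure of the form (3).*

The second statement contains Theorem 3 of WWZ. Intuitively, any shortage suffered by the alternate chain can be reproduced in any other long chain. The proof has two steps, and all proofs appear in Appendix A. The first step evaluates the two terms of (1) for the alternate chain.

**LEMMA 1.** *In an optimal allocation for $\mathcal{AL}$ under demand $d$:*

*(a) each $i\in S_H$ has sales $\min(d_i,2C)$;*

*(b) total sales equal $C\,|N(X,\mathcal{AL})|+d(B\setminus X)$ for some $X\subseteq B$.*

The second step transfers the bottleneck $X$ to the competing chain.

**LEMMA 2.** *For every long chain $\mathcal L$ and every $X\subseteq B$, there is a set $Y\subseteq B$ with the same number of products from each category as $X$ and with $|N(Y,\mathcal L)|\le|N(X,\mathcal{AL})|$.*

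Moving the demands of $X$ onto $Y$ then proves Theorem 1.

## 4. Robust Measures and the Dual Margin Group Index

We now return to the general model of Section 2. Let $\mathcal Y$ be the finite set of vectors $y$ with $y_i\in\{P_t-P_r:0\le r\le t\}$ for all $t$ and all $i\in S_t$. The *type* $K=(k_{tr})$ of $y$ records the number $k_{tr}$ of products in $S_t$ with $y_i=P_t-P_r$. Let $Q$ be the set of types, and let $y^K$ be the vector of type $K$ whose entries are nonincreasing within each category. For $\mu\in\mathbb R^n$, define

$$
c(y)=\sum_jC_j\max_{i:(j,i)\in\mathcal A}(p_i-y_i),\qquad
\delta^K_\mu(\mathcal A)=\min\{\mu\cdot y+c(y):y\in\mathcal Y\text{ has type }K\},
$$

where an empty maximum is zero. The quantity $\delta^K_\mu(\mathcal A)$ is the DMGI of WWZ, written with the plant variables and binary variables of their integer program eliminated.

**THEOREM 2.** *Let $U=\mu+E\subseteq\mathbb R^n_+$, where $E$ is part-wise symmetric. For every design $\mathcal A$ and every measure of the form (3),*

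$$
R^f(\mathcal A,U)=\inf_{K\in Q,\ \epsilon\in E}\phi\big(\delta^K_\mu(\mathcal A)+\epsilon\cdot y^K,\ D(\mu+\epsilon)\big).
$$

Writing out $\epsilon\cdot y^K$ gives the triple sum in Theorem 1 of WWZ. The formula also yields their Theorem 2(a): if $\delta_\mu^K(\mathcal A_1)\ge\delta_\mu^K(\mathcal A_2)$ for all $K$, then $R^f(\mathcal A_1,U)\ge R^f(\mathcal A_2,U)$ for all such $U$ and $f$. Our derivation follows their duality approach, but replaces the classification of basic solutions by one perturbation and treats all measures at once.

## 5. Concluding Remarks

With identical plants and two equally large margin categories, the optimality of the alternate long chain follows from two facts. Its high margin products never compete for a plant, and each of its bottlenecks has a counterpart in every other long chain. Because the proof compares total sales and high margin sales separately, the same relabeling works for all margins $P_H\ge P_L\ge0$.

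Both facts use the alternating structure. We do not address which long chain is best when the categories have unequal sizes or when there are three or more margins.

## References

Bogomolny, Alexander. n.d. Counting chips on a circle. *Cut the Knot*, `https://www.cut-the-knot.org/Curriculum/Algebra/TwoColorsOnCircle.shtml`.

Chou, Mabel C., Geoffrey A. Chua, Chung-Piaw Teo, Huan Zheng. 2011. Process flexibility revisited: The graph expander and its applications. *Operations Research* **59**(5) 1090–1105.

Edmonds, Jack. 1970. Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and Their Applications*. Gordon and Breach, New York, 69–87.

Ford, Lester R., Delbert R. Fulkerson. 1956. Maximal flow through a network. *Canadian Journal of Mathematics* **8** 399–404.

Jordan, William C., Stephen C. Graves. 1995. Principles on the benefits of manufacturing process flexibility. *Management Science* **41**(4) 577–594.

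Simchi-Levi, David, Yehua Wei. 2015. Worst-case analysis of process flexibility designs. *Operations Research* **63**(1) 166–185.

Wang, Shixin, Xuan Wang, Jiawei Zhang. 2020. Robust optimization approach to process flexibility designs with contribution margin differentials. *Manufacturing & Service Operations Management*, doi:10.1287/msom.2020.0913.

---

## Appendix A: Proofs

**Proof of Lemma 1.** (a) No product can sell more than $\min(d_i,2C)$. If $i\in S_H$ sells less, then one of its two plants gives it less than $C$. The rest of that plant's capacity is idle or serves a low margin product. Shifting a little of it to $i$ raises the profit, a contradiction.

(b) Draw an arrow $i\to k$ if some plant that can make $i$ makes a positive amount of $k$. Let $X$ consist of the products with unmet demand and all products reachable from them. Then the products outside $X$ are fully served, and the plants in $N(X,\mathcal{AL})$ make only products in $X$.

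It remains to show that these plants are fully used. Suppose that a plant able to make $k\in X$ has spare capacity, and take a simple path to $k$ from a product $i$ with unmet demand. For each arrow on the path, shift the same small amount of the corresponding plant's output from the head to the tail. Then make that amount of $k$ with the spare capacity. The sales of $i$ rise and all other sales are unchanged, contradicting optimality. $\square$

**Proof of Lemma 2.** If $X$ is empty or equals $B$, take $Y=X$. Otherwise, let $X$ contain $h$ high and $\ell$ low margin products. The statement is symmetric in the two categories, so we may assume $h\ge\ell$.

In $\mathcal{AL}$, the $h$ high margin products have disjoint pairs of plants. Also, $X$ splits into maximal runs of consecutive products, and each run has one more plant than it has products, with no plant shared between runs. Hence

$$
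|N(X,\mathcal{AL})|\ge\max(2h,\ h+\ell+1).
$$

Let $w=\min(2\ell+1,\ h+\ell)$, so that $1\le w<n$ and $\lfloor w/2\rfloor=\ell$. The $n$ blocks of $w$ consecutive products in $\mathcal L$ contain $w/2$ low margin products on average, and sliding a block by one position changes this count by at most one. Some block therefore contains exactly $\ell$ low margin products. It contains $w-\ell\le h$ high margin products, and we form $Y$ by adding any $h+\ell-w$ further ones. The block has $w+1$ plants and each added product brings at most two more, so

$$
|N(Y,\mathcal L)|\le w+1+2(h+\ell-w)=\max(2h,\ h+\ell+1).\qquad\square
$$

**Proof of Theorem 1.** Fix $d$ and an optimal allocation $x$ for $\mathcal{AL}$. Take $X$ from Lemma 1 and $Y$ from Lemma 2. Choose a permutation $\sigma$ that preserves the categories and maps $Y$ onto $X$, and set $d'_i=d_{\sigma(i)}$.

Consider any allocation for $\mathcal L$ under $d'$. Bounding the sales of $Y$ by capacity and all other sales by demand, its total sales are at most

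$$
C\,|N(Y,\mathcal L)|+d'(B\setminus Y)\le C\,|N(X,\mathcal{AL})|+d(B\setminus X).
$$

Its high margin sales are at most

$$
\sum_{i\in S_H}\min(d'_i,2C)=\sum_{i\in S_H}\min(d_i,2C).
$$

By Lemma 1, $x$ attains both right-hand sides. Thus (1) gives $g(\mathcal L,d')\le g(\mathcal{AL},d)$.

If $d\in U$, then $d'\in U$ and $D(d')=D(d)$, so $R^f(\mathcal L,U)\le f(\mathcal L,d')\le f(\mathcal{AL},d)$. Taking the infimum over $d\in U$ completes the proof. $\square$

**Proof of Theorem 2.** The dual of (2) minimizes $d\cdot y+\sum_jC_jz_j$ over $y,z\ge0$ with $y_i+z_j\ge p_i$ for $(j,i)\in\mathcal A$. Since $d_i,C_j\ge0$, we may require $y_i\le p_i$ and $z_j\le P_T$. With $u_i=p_i-y_i$, the feasible region becomes the polytope

$$
0\le u_i\le p_i,\qquad 0\le z_j\le P_T,\qquad u_i\le z_j\quad\forall (j,i)\in\mathcal A.
$$

At a vertex, every coordinate lies in $\{P_0,\dots,P_T\}$. Indeed, all coordinates sharing any other value could be moved together, slightly up or slightly down, without leaving the polytope. We may therefore restrict $y$ to $\mathcal Y$. Minimizing over $z$ and using strong duality gives

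$$
g(\mathcal A,d)=\min_{y\in\mathcal Y}\{d\cdot y+c(y)\}.
$$

Because $\phi$ is nondecreasing in its first argument,

$$
R^f(\mathcal A,U)=\min_{y\in\mathcal Y}\ \inf_{\epsilon\in E}\ \phi\big(\mu\cdot y+c(y)+\epsilon\cdot y,\ D(\mu+\epsilon)\big).
$$

If $y$ has type $K$, then $y^K$ is a relabeling of $y$. Applying the same relabeling to $\epsilon$ maps $E$ onto itself and preserves $D(\mu+\epsilon)$. We may thus replace $\epsilon\cdot y$ by $\epsilon\cdot y^K$ in the inner infimum. Minimizing $\mu\cdot y+c(y)$ over the vectors of each type gives the stated formula. $\square$
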